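# Exact static-gain analysis of positive feedback systems with time-varying matrix gains

Claude

*Autonomous unpublished manuscript*

*Abstract*— Robust $\mathbf{L}_1$ stability is studied for a positive linear time-invariant system, known only through its static gain, in feedback with a gain that varies arbitrarily in a compact set of nonnegative matrices. The worst-case closed-loop gain is shown to be attained by pure delays of rationally independent lengths, and a necessary and sufficient static-gain criterion is derived. The test based on integral linear constraints (ILCs) is the first level of a hierarchy of linear conditions that converges to this criterion at an explicit rate. The criterion itself is undecidable, even for identity static gain and finite sets of rational $2\times2$ matrices of rank one. The same construction gives a positive loop with two delays that is stable under arbitrary switching if, and only if, the ratio of the delays is rational.

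## I. INTRODUCTION

Positive systems map nonnegative inputs to nonnegative outputs, and describe the transport and storage of quantities such as populations and chemical species. Much of their appeal in robust control lies in the fact that their dynamics can often be ignored. Whether two stable positive linear time-invariant (LTI) systems form a stable positive loop, for example, is decided by the product of their static gains [3], [4].

Several lines of work extend this principle to uncertain systems. Exact convex tests for structured norm-bounded uncertainty are obtained in [5], and sufficient conditions for switched positive systems with delay in [6]. Integral linear constraints (ILCs) are introduced in [2] and studied on general cones in [7]. Khong, Briat and Rantzer [1] base an input-output stability theorem on them. They observe that an ILC depends on an LTI system only through its static gain [1, Lem. 4.3], and they ask whether time-varying multipliers would be less conservative.

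That observation raises the question addressed here. *Does the ILC test extract everything that the static gain says about stability? If not, what is the best test that uses the static gain alone?* An answer is given when the other system in the loop is a memoryless gain that varies arbitrarily in a compact set of nonnegative $p\times m$ matrices.

1. The best test is $r<1$, where $r$ is the growth rate of a sum over lattice paths. Among all positive LTI systems with the given static gain, rationally independent pure delays produce the largest worst-case closed-loop gain (Theorem 3.2).
2. The ILC test, with one multiplier for the whole uncertainty set, can underestimate the margin $1/r$ by the factor $m$, and by no more. Bounded time-varying multipliers do not improve it. Imposing an ILC on the $k$-th power of the loop reduces the factor to $1+O(k^{-1}\log k)$, and this rate is sharp (Sections IV and VI).
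3. No algorithm decides whether $r<1$, even for finite rational sets with $m=p=2$ (Theorem 5.1).

The closest earlier work is that of Chitour, Mazanti and Sigalotti [8] on switched difference equations with finitely many pointwise delays. The lattice-path expansion used below is theirs, and for pure delays the condition $r<1$ is an input-output form of their generalised Hale–Silkowski criterion. What is added here is the passage to arbitrary impulse responses with no loss in gain, the error bounds, and the undecidability. Distributed delays are treated in [9], [10] for time-invariant equations.

Undecidability is known for boundedness of products of two nonnegative $47\times47$ matrices [11], [12], for uniform stability of positive switched systems of dimension $94$ [13], and for mortality of signed $2\times2$ matrices [14]. Theorem 5.1 concerns a strict stability condition and positive $2\times2$ matrices of rank one. It uses an unbounded number of matrices and relies on the dynamics in the loop.

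Section II fixes the setting, and the exact criterion is derived in Section III. Section IV compares it with ILCs, and Section V proves undecidability. Examples and conclusions follow in Sections VI and VII.

## II. NOTATION AND PRELIMINARIES

### A. Signals and systems

The vector 1-norm and its induced matrix norm are written $|\cdot|$, and the Euclidean norm $|\cdot|_2$. Inequalities are entrywise, $\mathbf 1$ is the vector of ones, $e_j$ is the $j$-th unit vector, $\rho$ is the spectral radius, and $\mathbb N=\{0,1,\dots\}$. The integrable and locally integrable signals on $[0,\infty)$ form the spaces $\mathbf L_1$ and $\mathbf L_{1e}$, with nonnegative cones $\mathbf L_{1+}$ and $\mathbf L_{1e+}$. Signals vanish for $t<0$.

As in [1], $[G_1,G_2]$ denotes the interconnection
$$u_2=G_1u_1+d_2,\qquad u_1=G_2u_2+d_1 .$$
It is *well-posed* if these equations define a causal map $(d_1,d_2)\mapsto(u_1,u_2)$ on $\mathbf L_{1e}$. A well-posed interconnection is *positive* if this map preserves nonnegativity, and *stable* if it has finite $\mathbf L_1$ gain.

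Let $\mathcal D\subset\mathbb R_+^{p\times m}$ be nonempty and compact. Denote by $\boldsymbol\Delta$ the set of operators
$$(\Delta u)(t)=D(t)u(t),\qquad D:[0,\infty)\to\mathcal D\ \text{ Borel measurable}.$$
Let $M\in\mathbb R_+^{m\times p}$ have $q\ge1$ nonzero entries, and write $M=M_1+\dots+M_q$, where each $M_\ell$ retains one of them. The class $\mathbf G(M)$ of positive LTI systems with static gain $M$ consists of the operators
$$(Gy)(t)=\sum_{\ell=1}^q M_\ell\int y(t-s)\,\mu_\ell(ds),\tag{1}$$
where the $\mu_\ell$ are probability measures on $[0,\infty)$. It contains the pure delays
$$\hat G_h(s)=\sum_\ell M_\ell e^{-sh_\ell},\qquad h\in\mathbb R^q,\ h>0 .$$
The subclass $\mathbf G_0(M)$ consists of the systems with a realisation $C(sI-A)^{-1}B$ in which $A$ is Metzler and Hurwitz and $B,C\ge0$.

For $\Delta\in\boldsymbol\Delta$ and $G\in\mathbf G(M)$, define
$$\Gamma(\Delta,G):=\sup\Big\{\sum_{k\ge0}\|(G\Delta)^kd\|_1:\ d\in\mathbf L_{1+},\ \|d\|_1=1\Big\}.$$

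*Lemma 2.1:* $[\Delta,G]$ is positive and stable if, and only if, $\Gamma(\Delta,G)<\infty$. In that case $\Gamma(\Delta,G)=\|(I-G\Delta)^{-1}\|$.

*Proof:* Suppose $\Gamma(\Delta,G)<\infty$. Splitting $d\in\mathbf L_1$ into its positive and negative parts shows that $\sum_k(G\Delta)^kd$ converges. The sum defines a causal positive inverse of $I-G\Delta$ with norm $\Gamma(\Delta,G)$, which extends to $\mathbf L_{1e}$ by causality. The loop equations then give $u_1=(I-G\Delta)^{-1}(d_1+Gd_2)$ and $u_2=\Delta u_1+d_2$.

Conversely, if $d_1=d\ge0$ and $d_2=0$, then $u_1\ge0$, and for every $K$,
$$u_1=\sum_{k<K}(G\Delta)^kd+(G\Delta)^Ku_1\ge\sum_{k<K}(G\Delta)^kd .$$
Taking norms bounds $\Gamma(\Delta,G)$ by the closed-loop gain. ∎

If no $\mu_\ell$ has an atom at zero, then $G\Delta$ is a contraction in the norm $\int e^{-\sigma t}|u(t)|\,dt$ for large $\sigma$. Well-posedness and positivity are therefore automatic for $G_h$ and for $G\in\mathbf G_0(M)$.

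### B. Sums over lattice paths

Let $\varepsilon_1,\dots,\varepsilon_q$ be the unit vectors of $\mathbb N^q$. A *field* is a map $F:\mathbb N^q\to\mathcal D$. Following [8], set $\Phi_0(F):=I_m$ and
$$\Phi_a(F):=\sum_{\ell:\,a_\ell\ge1}M_\ell F(a-\varepsilon_\ell)\Phi_{a-\varepsilon_\ell}(F),\qquad a\ne0 .\tag{2}$$
There are $N_k:=\binom{k+q-1}{q-1}$ sites $a$ with $|a|=k$. Summing over them gives
$$S_k(F):=\sum_{|a|=k}\Phi_a(F)=\sum_{\ell_1,\dots,\ell_k}M_{\ell_k}F(a^{k-1})\cdots M_{\ell_1}F(a^0),\tag{3}$$
where $a^i:=\varepsilon_{\ell_1}+\dots+\varepsilon_{\ell_i}$ and $a^0:=0$. The terms with $a^k=a$ make up $\Phi_a(F)$. Cutting each path after $k$ steps yields
$$S_{k+l}(F)=\sum_{|a|=k}S_l(F(a+\cdot))\,\Phi_a(F).\tag{4}$$
Hence $c_k:=\max_F|S_k(F)|$ satisfies $c_{k+l}\le c_kc_l$, as is seen by multiplying (4) by $\mathbf 1^T$. Define
$$r=r(M,\mathcal D):=\lim_{k\to\infty}c_k^{1/k},\qquad \Gamma_*:=\sup_{F,\,j}\ \sum_{k\ge0}|S_k(F)e_j| .$$
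The next lemma follows the familiar argument of Datko [15].

*Lemma 2.2:* $\Gamma_*<\infty$ if, and only if, $r<1$.

*Proof:* Sufficiency follows from $\Gamma_*\le\sum_kc_k$. For necessity, fix $F$ and $j$, and let $t_k:=\sum_{l\ge k}|S_l(F)e_j|$. By (4),
$$t_k\le\Gamma_*|S_k(F)e_j|=\Gamma_*(t_k-t_{k+1}).$$
Thus $t_{k+1}\le(1-1/\Gamma_*)t_k$, and so $c_k\le\Gamma_*(1-1/\Gamma_*)^k$. ∎

## III. THE EXACT STATIC-GAIN CRITERION

This section shows that the lattice of Section II-B governs every system in $\mathbf G(M)$. The main step is to draw the successive delays of each channel in advance, in the manner of the stacks of Diaconis and Fulton [16]. All paths that end at the same site then take the same time.

*Lemma 3.1:* Let $G$ be as in (1) and $\Delta\in\boldsymbol\Delta$. Let $s_{\ell,n}$, for $1\le\ell\le q$ and $n\ge1$, be independent random variables, with $s_{\ell,n}$ of law $\mu_\ell$. Define
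$$T(a):=\sum_{\ell=1}^q\sum_{n=1}^{a_\ell}s_{\ell,n},\qquad F_t(a):=D(t+T(a)).$$
Then for all $d\in\mathbf L_{1+}$ and $k\ge0$,
$$\int_0^\infty\big((G\Delta)^kd\big)(t)\,dt=\int_0^\infty\mathbb E\big[S_k(F_t)\big]\,d(t)\,dt .\tag{5}$$

*Proof:* By (1), Tonelli's theorem and a shift of $t$, the left-hand side is the sum over $\ell_1,\dots,\ell_k$ of
$$\int_0^\infty\!\!\int M_{\ell_k}D(t+s_1+\dots+s_{k-1})\cdots M_{\ell_2}D(t+s_1)M_{\ell_1}D(t)\,d(t)\prod_{i=1}^k\mu_{\ell_i}(ds_i)\,dt .$$
Fix $\ell_1,\dots,\ell_k$. The increment $T(a^i)-T(a^{i-1})$ equals $s_{\ell_i,n}$, where $n$ counts the occurrences of $\ell_i$ among $\ell_1,\dots,\ell_i$. These $k$ variables are distinct members of the family, so they are independent with laws $\mu_{\ell_1},\dots,\mu_{\ell_k}$. The inner integral is therefore
$$\mathbb E\big[M_{\ell_k}F_t(a^{k-1})\cdots M_{\ell_1}F_t(a^0)\big]d(t).$$
The field $F_t$ is the same for all $\ell_1,\dots,\ell_k$, so summation and (3) give (5). ∎

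*Theorem 3.2:* Let $h>0$ have rationally independent entries. Then, with values in $[1,\infty]$,
$$\sup_{\Delta\in\boldsymbol\Delta,\ G\in\mathbf G(M)}\Gamma(\Delta,G)=\sup_{\Delta\in\boldsymbol\Delta,\ G\in\mathbf G_0(M)}\Gamma(\Delta,G)=\max_{\Delta\in\boldsymbol\Delta}\Gamma(\Delta,G_h)=\Gamma_* .\tag{6}$$
Moreover, the following statements are equivalent:

(i) $r(M,\mathcal D)<1$;

(ii) $[\Delta,G]$ is positive and stable for all $\Delta\in\boldsymbol\Delta$ and $G\in\mathbf G(M)$;

(iii) $[\Delta,G_h]$ is stable for all $\Delta\in\boldsymbol\Delta$;

(iv) $[\Delta,G]$ is stable for all $\Delta\in\boldsymbol\Delta$ and $G\in\mathbf G_0(M)$, with a common bound on $\|(I-G\Delta)^{-1}\|$.

*Proof:* Multiplying (5) by $\mathbf 1^T$ and summing over $k$ gives $\Gamma(\Delta,G)\le\Gamma_*$ for every $\Delta$ and $G$.

For the reverse inequalities, fix $F$, $j$ and $K$, and let $\sigma:=\sum_{k\le K}|S_k(F)e_j|$. The numbers $h^Ta$ with $|a|\le K$ are distinct, and hence at least $3\eta$ apart for some $\eta>0$. Let $D(t):=F(a)$ on $[h^Ta,h^Ta+3\eta)$ for these $a$, and let $D$ take a fixed value in $\mathcal D$ elsewhere. Let $d$ equal $\eta^{-1}e_j$ on $[\eta,2\eta)$ and zero elsewhere. On the event
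$$\Omega:=\{\,|T(a)-h^Ta|<\eta\ \text{ for all }|a|\le K\,\},$$
one has $F_t(a)=F(a)$ for $|a|\le K$ and $t\in[\eta,2\eta)$. All terms in (5) are nonnegative, so
$$\Gamma(\Delta,G)\ge\sigma\,\mathbb P(\Omega).\tag{7}$$

The system $\sum_\ell M_\ell(1+sh_\ell/\nu)^{-\nu}$ is built from chains of first-order lags, and so belongs to $\mathbf G_0(M)$. For this system, $s_{\ell,n}$ has mean $h_\ell$ and variance $h_\ell^2/\nu$. Hence $\mathbb P(\Omega)\to1$ as $\nu\to\infty$, and the second supremum in (6) equals $\Gamma_*$.

For $G=G_h$ one has $\mathbb P(\Omega)=1$, and (7) involves the values of $D$ on a bounded interval only. Take a sequence of triples $(F,j,K)$ with $\sigma\to\Gamma_*$, and place the corresponding pieces of $D$ one after another. By time invariance of $G_h$, the resulting single $\Delta$ satisfies $\Gamma(\Delta,G_h)=\Gamma_*$. This proves (6).

By (6) and Lemmas 2.1 and 2.2, each of (i)–(iv) is equivalent to $\Gamma_*<\infty$. ∎

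Since $r(\gamma M,\mathcal D)=\gamma\,r(M,\mathcal D)$ for $\gamma>0$, the number $1/r$ is the largest gain margin that can be guaranteed from the static gain.

*Remark 3.3:* The criterion also covers nonlinear systems dominated by $\mathcal D$. Suppose that $r<1$, that $G\in\mathbf G(M)$, and that $[G_1,G]$ is well-posed and positive. Suppose also that each $u\in\mathbf L_{1e+}$ satisfies $G_1u\le\Delta u$ for some $\Delta\in\boldsymbol\Delta$, which may depend on $u$. For $d_1,d_2\ge0$ this gives $(I-G\Delta)u_1\le d_1+Gd_2$ and $0\le u_2\le\Delta u_1+d_2$. The inverse of $I-G\Delta$ is positive with norm at most $\Gamma_*$, so the loop has finite gain on $\mathbf L_{1e+}$.

## IV. INTEGRAL LINEAR CONSTRAINTS

For a multiplier $\Pi=[\,z^T\ \ {-w^T}\,]$ common to all $\Delta\in\boldsymbol\Delta$, the ILC hypotheses of [1, Thm. 5.1] are that, for some $\epsilon>0$,
$$\int_0^\infty\Pi\begin{bmatrix}u\\ \tau\Delta u\end{bmatrix}dt\ge0,\qquad \int_0^\infty\Pi\begin{bmatrix}Gy\\ y\end{bmatrix}dt\le-\epsilon\,(\|Gy\|_1+\|y\|_1)\tag{8}$$
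for all $u,y\in\mathbf L_{1+}$, $\tau\in[0,1]$ and $\Delta\in\boldsymbol\Delta$. For $k\ge1$, define
$$r_k:=\inf\{\gamma>0:\ \exists z>0\ \text{ such that }\ z^TS_k(F)\le\gamma^kz^T\ \text{ for all }F\}.\tag{9}$$
By (5), the inequality in (9) implies that $(G\Delta)^k$ satisfies the ILC with multiplier $[\,\gamma^kz^T\ \ {-z^T}\,]$. The first level, where $S_1(F)=MF(0)$, is the test (8).

*Proposition 4.1:* For any $G\in\mathbf G(M)$, the following statements are equivalent:

(i) $r_1<1$;

(ii) (8) holds for a constant $\Pi$;

(iii) (8) holds for a bounded measurable $\Pi(t)$.

*Proof:* Assume (i), and take $z>0$ and $\gamma<1$ with $z^TMD\le\gamma z^T$ on $\mathcal D$. Let $w^T:=z^TM+\delta\mathbf 1^T$. For small $\delta>0$ one has $w^TD\le z^T$ on $\mathcal D$, which gives the first inequality in (8). The second integral equals $-\delta\|y\|_1$, and $\|Gy\|_1\le|M|\,\|y\|_1$. Thus (ii) holds, and (ii) trivially implies (iii).

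Assume (iii). Choose a sequence $L\to\infty$ along which the averages of $\Pi$ over $[0,L]$ converge, to $[\,\bar z^T\ \ {-\bar w^T}\,]$ say. Apply (8) with constant $D$, and with $u$ and $y$ equal to $L^{-1}$ times a unit vector on $[0,L]$ and zero afterwards. For such $y$,
$$\|Gy-My\|_1\le2\sum_\ell|M_\ell|\int\min(1,s/L)\,\mu_\ell(ds)\to0 .$$
In the limit, $\bar z^T\ge\tau\bar w^TD$ and $\bar z^TM<\bar w^T$. In particular $\bar z\ge0$. For small $\delta>0$, the positive vector $z:=\bar z+\delta\mathbf 1$ then satisfies
$$z^TMD\le\bar w^TD\le\bar z^T<z^T\qquad\text{for all }D\in\mathcal D,$$
which gives (i). ∎

If $\Pi$ is any bounded linear operator on $\mathbf L_1$, then $v\mapsto\int\Pi v\,dt$ is represented by a bounded measurable function. Statement (iii) therefore includes time-varying multipliers with memory.

*Theorem 4.2:* For every $k\ge1$,
$$r\le r_k\le(mN_k)^{1/k}\,r .\tag{10}$$
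Furthermore, $\hat\rho\le r\le r_1\le m\hat\rho$, where $\hat\rho$ is the joint spectral radius of $\{MD:D\in\mathcal D\}$.

*Proof:* If $z$ and $\gamma$ are feasible in (9), then (4) gives $z^TS_{kl}(F)\le\gamma^{kl}z^T$ for all $l$ and $F$. Hence $r\le r_k$.

For the upper bound, note first that $\Phi_a(F)$ involves $F(x)$ only for $x\le a$, $x\ne a$. Given another field $F'$, let $F''(x):=F'(x-a)$ for $x\ge a$ and $F''(x):=F(x)$ otherwise. Retaining only the paths through $a$ shows that
$$\Phi_b(F')\Phi_a(F)\le\Phi_{a+b}(F'').\tag{11}$$

Define a continuous sublinear map $\Psi$ on $\mathbb R_+^m$ by $\Psi(z)_j:=\max_Fz^TS_k(F)e_j$. If $F_j$ attains the $j$-th maximum, then
$$\Psi(z)^T\le z^T\sum_{j=1}^mS_k(F_j)=z^T\sum_{j=1}^m\sum_{|a|=k}\Phi_a(F_j).\tag{12}$$
By induction, $\Psi^l(\mathbf 1)^T$ is at most $\mathbf 1^T$ times a sum of $(mN_k)^l$ products, each with $l$ factors of the form $\Phi_a(F)$, $|a|=k$. By (11), each product is at most $S_{kl}(F)$ for some $F$. Thus
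$$\Psi^l(\mathbf 1)\le(mN_k)^lc_{kl}\mathbf 1 .$$
If $\gamma^k>mN_kr^k$, the series $z:=\sum_{l\ge0}\gamma^{-kl}\Psi^l(\mathbf 1)$ therefore converges. Its sum satisfies $z\ge\mathbf 1$ and, by sublinearity, $\Psi(z)\le\gamma^kz$. This proves (10).

Fields that depend only on $|a|$ give $S_k(F)=MD_k\cdots MD_1$ with arbitrary $D_i\in\mathcal D$, so $\hat\rho\le r$. Finally, for $k=1$ the inequality in (12) reads $\Psi(z)^T\le z^T\sum_{j=1}^mMD_j$. The series for $z$ then converges whenever $\gamma>m\hat\rho$, so $r_1\le m\hat\rho$. ∎

The inequality $r_1\le m\hat\rho$ is due to Blondel and Nesterov [17], who call $r_1$ the joint column radius.

When $\mathcal D$ is finite, (9) is a finite linear program for each $\gamma$, although its size grows rapidly with $k$. For rational data, (10) shows that $r$ can be computed to any prescribed accuracy. It also shows that $r<1$ holds if, and only if, $r_k<1$ for some $k$.

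## V. UNDECIDABILITY OF THE EXACT CRITERION

Throughout this section $M=I_2$, so that $q=2$, $M_\ell=e_\ell e_\ell^T$ and $\varepsilon_\ell=e_\ell$.

A *tile system* is a finite set $\Theta$ with nonempty relations $\mathsf H,\mathsf V\subset\Theta\times\Theta$. A *tiling* is a map $\theta:\mathbb Z^2\to\Theta$ such that, for all $i$ and $n$,
$$(\theta(i,n),\theta(i+1,n))\in\mathsf H,\qquad(\theta(i,n),\theta(i,n+1))\in\mathsf V .$$
Two classical results are used [18], [19]. First, no algorithm decides whether a tile system has a tiling. Second, there exist *aperiodic* tile systems, which have tilings but none that is invariant under a nonzero translation. Representing tiles by arithmetic identities is an idea of Kari [20], though the encoding below is a different one.

*Theorem 5.1:* From any tile system one can compute a finite set $\mathcal D$ of $2\times2$ rank-one matrices with positive rational entries such that $r(I_2,\mathcal D)=1$ if a tiling exists, and $r(I_2,\mathcal D)<1$ otherwise. Consequently, each of the statements (i)–(iv) in Theorem 3.2 is undecidable for such sets. In (iii), the delays may be fixed at $h=(1,\sqrt2)$.

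### A. Construction

Replace $\Theta$ by $\Theta\times\{0,1\}$, and require in addition that $\mathsf H$ preserves the new bit and $\mathsf V$ flips it. This preserves existence of tilings, their non-existence, and aperiodicity.

To each $\theta\in\Theta$ in turn, assign
$$\alpha_\theta:=\frac{2n}{n^2+1},\qquad\beta_\theta:=\frac{n^2-1}{n^2+1}.$$
Here $n\ge6$ is chosen with $n\equiv0\pmod P$ and $n\equiv1\pmod Q$, where $P\neq Q$ are odd primes that divide no earlier numerator or denominator. Then
$$\alpha_\theta^2+\beta_\theta^2=1,\qquad 0<\alpha_\theta\le\tfrac13,\qquad\beta_\theta\ge\tfrac{\sqrt8}3 .\tag{13}$$
The prime $P$ occurs in $\alpha_\theta$ but not in $\beta_\theta$, and the reverse holds for $Q$. Considering the last $\theta$ in any multiplicative relation shows that all the numbers $\alpha_\theta,\beta_\theta$ are multiplicatively independent.

Let $\mathcal D$ consist of one matrix $gf^T/|f|_2^2$ for each pair in $\mathsf V$ and one for each pair in $\mathsf H$, as follows.

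| Type and pair | $f$ | $g$ | $g_2/f_1$ | $f_2/g_1$ |
|---|---|---|---|---|
| $(\theta,\theta')\in\mathsf V$ | $(\alpha_\theta,\beta_\theta)$ | $(\beta_{\theta'},\alpha_{\theta'})$ | $\alpha_{\theta'}/\alpha_\theta$ | $\beta_\theta/\beta_{\theta'}$ |
| $(\theta,\theta')\in\mathsf H$ | $(\beta_\theta,\alpha_{\theta'})$ | $(\alpha_{\theta'},\beta_\theta)$ | $1$ | $1$ |

By independence, each matrix determines its type and its pair. In all cases $|f|_2^2=|g|_2^2\in[\frac89,\frac{10}9]$.

A *trajectory* consists of maps $F:\mathbb Z^2\to\mathcal D$ and $x:\mathbb Z^2\to\mathbb R_+^2$ such that
$$x_\ell(a+e_\ell)=\big(F(a)x(a)\big)_\ell,\qquad\ell=1,2 .\tag{14}$$
The type, the pair and the vectors $f(a),g(a)$ of a site $a$ are those of $F(a)$. With $\lambda(a):=f(a)^Tx(a)/|f(a)|_2^2$, one has $F(a)x(a)=\lambda(a)g(a)$. The *loss* at $a$ is
$$\delta(a):=|x(a)|_2^2-|F(a)x(a)|_2^2=|x(a)-\lambda(a)f(a)|_2^2 .\tag{15}$$
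A trajectory is *lossless* if $\delta\equiv0$ and $x\not\equiv0$. A site $a$ is a *peak* if $|x(a\pm(e_1-e_2))|_2\le4|x(a)|_2$ for both signs. Write
$$\langle i,n\rangle:=i(e_1-e_2)+n(e_1+e_2).$$

*Lemma 5.2:*

(i) If a tiling exists, then there is a trajectory with $x(a)=f(a)$ for all $a$.

(ii) If a lossless trajectory has a peak, then for some $a^0$ all the sites $a^0+\langle i,n\rangle$ have type $\mathsf V$, and the first entries $\theta(i,n)$ of their pairs form a tiling.

*Proof:* (i) Give the site $\langle i,n\rangle$ the $\mathsf V$-pair $(\theta(i,n),\theta(i,n+1))$. Give the site $\langle i,n\rangle+e_1$ the $\mathsf H$-pair $(\theta(i,n+1),\theta(i+1,n+1))$. The successors of the first site in the directions $e_1,e_2$ are $\langle i,n\rangle+e_1$ and $\langle i-1,n\rangle+e_1$. Those of the second are $\langle i+1,n+1\rangle$ and $\langle i,n+1\rangle$. In all four cases the table gives $g_\ell(a)=f_\ell(a+e_\ell)$, which is (14).

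(ii) By (14) and (15),
$$\lambda(a)g_\ell(a)=\lambda(a+e_\ell)f_\ell(a+e_\ell).\tag{16}$$
Since $x\not\equiv0$, it follows that $\lambda>0$ everywhere. Let $R:=a+e_1$, $L:=a+e_2$ and $b:=a+e_1+e_2$. Computing $\lambda(b)/\lambda(a)$ by way of $R$ and by way of $L$ gives
$$\frac{g_1(a)}{g_2(a)}\cdot\frac{f_1(b)}{f_2(b)}\cdot\frac{g_2(R)}{f_1(R)}\cdot\frac{f_2(L)}{g_1(L)}=1 .\tag{17}$$
By independence, the $\alpha$'s and the $\beta$'s in (17) cancel separately. The exponents of the $\alpha$'s sum to zero in each of the last two factors. In the first factor they sum to $-1$ for type $\mathsf V$ and to $+1$ for type $\mathsf H$, and in the second factor these signs are reversed. Thus $a$ and $b$ have the same type. Let their pairs be $(\theta,\theta')$ and $(\phi,\phi')$.

Suppose this type is $\mathsf V$. Then (17) splits into
$$\frac{g_2(R)}{f_1(R)}=\frac{\alpha_{\theta'}}{\alpha_\phi},\qquad\frac{f_2(L)}{g_1(L)}=\frac{\beta_\phi}{\beta_{\theta'}} .$$
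The two entries of a $\mathsf V$-pair always differ. Hence $R$ and $L$ both have type $\mathsf H$ if $\phi=\theta'$, and both have type $\mathsf V$ otherwise.

Suppose instead that the type is $\mathsf H$. Then (17) splits into
$$\frac{g_2(R)}{f_1(R)}=\frac{\alpha_{\phi'}}{\alpha_{\theta'}},\qquad\frac{f_2(L)}{g_1(L)}=\frac{\beta_\theta}{\beta_\phi}.$$
So either $R$ has type $\mathsf H$ and $\phi'=\theta'$, or $R$ has the $\mathsf V$-pair $(\theta',\phi')$. Likewise, either $L$ has type $\mathsf H$ and $\phi=\theta$, or $L$ has the $\mathsf V$-pair $(\theta,\phi)$. Now $\theta,\theta'$ carry the same bit, and so do $\phi,\phi'$. Both $R$ and $L$ therefore have type $\mathsf H$ if these two bits agree, and type $\mathsf V$ if they differ.

In either case $R$ and $L$ have the same type. The type of a site $a$ consequently depends only on the parity of $a_1+a_2$.

Suppose all sites have the same type. By (16),
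$$\frac{\lambda(R)}{\lambda(L)}=\frac{g_1(a)}{g_2(a)}\cdot\frac{f_2(L)}{f_1(R)} .$$
By (13), this ratio is at least $8$ for all $a$ if the type is $\mathsf V$, and at most $1/8$ for all $a$ if it is $\mathsf H$. Since $|f|_2^2\in[\frac89,\frac{10}9]$ and $8\sqrt{4/5}>4$, there is no peak, contrary to the hypothesis.

The types thus alternate. Let $a^0$ be a site of type $\mathsf V$. In the first case above, $R$ and $L$ now have type $\mathsf H$, so $\phi=\theta'$ and $(\theta,\phi)\in\mathsf V$. In the second case they have type $\mathsf V$, so the first entries at $L$ and $R$ form the pair $(\theta,\theta')\in\mathsf H$. These are the two conditions for a tiling. ∎

*Lemma 5.3:* Suppose no tiling exists. Then there are an integer $K\ge1$ and a number $\eta>0$ with the following property. If $F$ and $x\ge0$ satisfy (14) within the box $a+\{-K,\dots,K\}^2$, and $a$ is a peak, then the total loss in the box is at least $\eta|x(a)|_2^2$.

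*Proof:* Suppose not. After translation and scaling, there is for each $K$ a solution on $\{-K,\dots,K\}^2$ with a peak at $0$, with $|x(0)|_2=1$, and with total loss less than $1/K$. By (14) and (15), neighbouring sites in the box satisfy
$$|\lambda(b)g_\ell(b)-\lambda(b+e_\ell)f_\ell(b+e_\ell)|\le\delta(b+e_\ell)^{1/2}\le1 .$$
The entries of $f$ and $g$ lie in a finite set of positive numbers. A bound on $\lambda$ at one site therefore gives a bound at its four neighbours. It follows that $\lambda(b)$, and with it $x(b)$, is bounded in $K$ for each fixed $b$. A diagonal subsequence converges to a lossless trajectory with a peak at $0$. Lemma 5.2(ii) then yields a tiling, which is a contradiction. ∎

### B. Proof of Theorem 5.1

Fix a field $F$ and an index $j$. Let $x(a):=\Phi_a(F)e_j$ on $\mathbb N^2$. Extend $x$ by zero and $F$ arbitrarily to $\mathbb Z^2$. By (2), equation (14) holds unless $a+e_\ell=0$. Call $a_1+a_2$ the level of $a$, and let $E_k$ be the sum of $|x(a)|_2^2$ over level $k$. For $k\ge0$, the total loss on level $k$ is $E_k-E_{k+1}$, so $E_k$ is nonincreasing from $E_0=1$. By the Cauchy–Schwarz inequality,
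$$|S_k(F)e_j|\le\sqrt{2(k+1)E_k}.\tag{18}$$
Hence $r\le1$ in all cases.

Suppose no tiling exists. At a site that is not a peak, $|x|_2^2$ is at most $1/16$ of its sum over the two neighbours on the same level. Such sites contribute at most $E_k/8$ to $E_k$, so the peaks contribute at least $7E_k/8$.

Let $k>2K$, and apply Lemma 5.3 at every peak on level $k$. The boxes avoid the origin and lie between levels $k-2K$ and $k+2K$. Each site belongs to at most $2K+1$ of them. Therefore
$$\tfrac78\eta E_{k+2K+1}\le\tfrac78\eta E_k\le(2K+1)\,(E_{k-2K}-E_{k+2K+1}).$$
It follows that $E_{n+4K+1}\le\kappa E_n$ for all $n\ge1$, where $\kappa<1$ is independent of $F$ and $j$. By (18), $r<1$.

Suppose a tiling exists, and now let $(F,x)$ be the trajectory of Lemma 5.2(i). Iterating (14) gives
$$x(0)=\sum_{a\in\mathbb N^2,\ |a|=k}\Phi_a(F(-a+\cdot))\,x(-a).$$
Thus $0<|x(0)|\le(k+1)\,c_k\max_a|f(a)|$ for all $k$, and $r\ge1$.

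Undecidability now follows from that of the tiling problem and from Theorem 3.2. ∎

In particular, no computable function of $\mathcal D$ bounds the first $k$ with $r_k<1$ in the stable case. Nor can any class of multipliers with a decidable feasibility problem capture the criterion $r<1$ exactly.

*Remark 5.4:* Each path visits a site at most once, so $S_k(F)$ is affine in each $F(a)$ separately. Replacing $\mathcal D$ by its convex hull thus leaves $r$ unchanged, and the undecidability extends to polytopic uncertainty.

The dimensions cannot be lowered. If $m=1$, then $r=r_1$ by Theorem 4.2. If $p=1$, then $r=\sigma:=\max_{D\in\mathcal D}DM$. Indeed, constant fields give $r\ge\sigma$. Conversely, by (2) the largest of the scalars $F(a)\Phi_a(F)e_j$ grows by at most the factor $\sigma$ from one level to the next, while $N_k$ is polynomial in $k$.

### C. Dependence on the ratio of the delays

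*Corollary 5.5:* There is a finite set $\mathcal D$ of positive rational $2\times2$ matrices with the following property. For $h_1,h_2>0$ and $\hat G_h(s)=\mathrm{diag}(e^{-sh_1},e^{-sh_2})$, the loop $[\Delta,G_h]$ is stable for all $\Delta\in\boldsymbol\Delta$ if, and only if, $h_1/h_2$ is rational.

*Proof:* Construct $\mathcal D$ from an aperiodic tile system. Then $r=1$, and Theorem 3.2 settles the irrational case.

In the rational case, rescale time so that $h_1$ and $h_2$ are coprime integers, and consider
$$\xi_\ell(t+h_\ell)=\big(D(t)\xi(t)\big)_\ell,\qquad t\in\mathbb Z .\tag{19}$$
The state $X(t):=(\xi_\ell(t+s))_{\ell=1,2;\ 0\le s<h_\ell}$ obeys $X(t+1)=A_{D(t)}X(t)$, for finitely many nonnegative matrices $A_D$. Moreover,
$$|X(t)|_2^2-|X(t+1)|_2^2=|\xi(t)|_2^2-|D(t)\xi(t)|_2^2\ge0 .$$

Suppose that arbitrarily long products of the $A_D$ have Euclidean norm one. These norms are attained at nonnegative vectors. By compactness, (19) then has a nonnegative solution on $\mathbb Z$ with $|X(t)|_2=1$ for all $t$. Setting $x(a):=\xi(h^Ta)$ and $F(a):=D(h^Ta)$ gives a lossless trajectory. It is bounded, and so it has a peak. It is also invariant under translation by
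$$2(h_2,-h_1)=\langle h_1+h_2,\ h_2-h_1\rangle .$$
Lemma 5.2(ii) now gives a tiling with a nonzero period, which is a contradiction.

Hence all products of some fixed length have norm less than one, and (19) is exponentially stable, uniformly in $D$. On each set $\sigma+\mathbb N$ with $\sigma\in[0,1)$, the equation $u=G_h\Delta u+d$ is (19) with the additive input $d$. Thus
$$\sum_{t\in\mathbb N}|u(\sigma+t)|\le C\sum_{t\in\mathbb N}|d(\sigma+t)|,$$
with $C$ independent of $\sigma$ and $\Delta$. Integration over $\sigma$ completes the proof. ∎

This example lies on the boundary $r=1$. Scaling $\mathcal D$ by any factor in $(0,1)$ makes the loop stable for all delays.

## VI. EXAMPLES

### A. Diagonal gains

Let $p=m$, let $\mathcal D$ consist of diagonal matrices, and let $\bar D$ be their entrywise maximum, which need not belong to $\mathcal D$. It is shown below that
$$r=r_1=\rho(M\bar D).$$
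The ILC test is therefore the best static-gain test for feedback channels such as those of [1, Sec. VI-B]. This remains true if the channels are coupled, for instance by never being open at the same time.

For $\gamma>\rho(M\bar D)$ there is a $z>0$ with $z^TM\bar D<\gamma z^T$ [1, Prop. 2.4]. Hence $r_1\le\rho(M\bar D)$.

For the reverse bound, let the nonzero entry of $M_\ell$ lie in row $j_\ell$ and column $i_\ell$, and fix $j$. By induction in (2), if $\Phi_a(F)e_j\ne0$, then
$$e_j+\sum_\ell a_\ell(e_{j_\ell}-e_{i_\ell})$$
is a unit vector $e_n$, and $\Phi_a(F)e_j$ is a multiple of it. The index $n$ does not depend on $F$. Choosing $F(a)$ with the largest $n$-th diagonal entry gives $S_k(F)e_j=(M\bar D)^ke_j$. Thus $c_k\ge|(M\bar D)^k|$, and $r\ge\rho(M\bar D)$.

### B. A switched broadcast

Let $M=I_m$ with $m\ge2$, and let $\mathcal D=\{\mathbf 1e_j^T:1\le j\le m\}$. At each instant, one channel is selected and copied to all channels. Every row of $\Phi_a(F)$ with $a\neq0$ is either zero or a row of some $\Phi_{a-\varepsilon_\ell}(F)$. All entries therefore lie in $\{0,1\}$, and $c_k\le mN_k$. Since $\hat\rho\ge1$, it follows that $r=1$.

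Given $j$, choose $F$ level by level so that $F(a)$ selects a nonzero entry of $\Phi_a(F)e_j$. Then $F(a)\Phi_a(F)e_j=\mathbf 1$ for all $a$, and $S_k(F)e_j=N_{k-1}\mathbf 1$. Feasibility in (9) thus requires $N_{k-1}|z|\le\gamma^kz_j$ for every $j$. Summing over $j$ gives
$$r_k\ge(mN_{k-1})^{1/k}\,r .$$
The factor $m$ for the ILC test is therefore attained, the rate in (10) is sharp, and $r_k>r$ at every level.

For comparison, $M=\mathbf 1\mathbf 1^T$ and $\mathcal D=\{e_je_j^T\}$ give the same set of static loop gains $MD$, but $r=m$ by Section VI-A. The exact criterion depends on $M$ and $\mathcal D$ separately, whereas the ILC test sees only their product.

## VII. CONCLUSIONS

The best stability test that uses only the static gain of a positive LTI system has been determined for loops closed through an arbitrarily time-varying nonnegative matrix gain. Rationally independent delays are the worst case. Linear constraints on powers of the loop approximate the exact margin at a sharp rate, while the criterion itself is undecidable with two channels. It would be of interest to find the corresponding test when the order of the LTI system or the rate of variation of the gain is bounded, and to learn whether undecidability persists for a fixed number of $2\times2$ matrices.
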